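\documentclass[prl,amsmath,amssymb,onecolumn,10pt]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The complete shape of CPA-like dips: single-channel reflection from a lossy chaotic cavity as the thermal motion of a hyperbolic spin chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At given uniform absorption, the curvature of a perfect-absorption dip in the reflection from a cavity is fixed by one non-orthogonality factor. We ask what governs the rest of the line shape. We answer this for the single-channel random matrix model in its bulk scaling limit, at any coupling, any positive absorption and any Dyson index $\beta>0$. The Schur algorithm turns the Taylor coefficients of the reflection amplitude into a sequence of points of the hyperbolic plane. We prove that their law is the Gibbs state, at inverse temperature $\beta$, of a semi-infinite Ishimori spin chain with linearly growing couplings. As the frequency varies they obey Hamilton's equations for the same chain. The amplitude is the first spin, and the non-orthogonality factor is read off from the second. When $k\beta$ is an even integer we find in closed form the joint density of the first $k$ spins, which encode the amplitude and its first $k-1$ derivatives. This covers all orders for $\beta=1,2,4$. As applications we treat the asymmetry of a dip and, for $\beta=2$ at perfect coupling, the number of dips below a given threshold.
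\end{abstract}

\maketitle

A lossy cavity fed through one channel swallows an incoming wave completely when a zero of its scattering amplitude reaches the real frequency axis. This is the simplest form of Coherent Perfect Absorption (CPA) \cite{Chong}, which has been demonstrated in disordered and chaotic microwave systems \cite{Pichler,ChenKottos}. Near misses are common. They give the reflection coefficient $R=|S|^2$ of a chaotic cavity the irregular sequence of deep dips recorded in \cite{Doron}.

Fyodorov and Osman \cite{FO} showed that such dips measure the non-orthogonality of the cavity modes. Suppose that the uniform absorption $y$ equals the width of the $n$-th resonance, and let $\delta$ be the detuning. Then for small $\delta$
\begin{equation}\label{profile}
R\approx\frac{1}{O_{nn}}\,\frac{\delta^2}{\delta^2+4y^2},
\end{equation}
where $O_{nn}\ge1$ is the self-overlap, or Petermann factor, of the mode. They also computed the density of $O_{nn}$ for $\beta=1,2$. In both cases it is a differential operator acting on the same combination of an exponential and a Bessel function.

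Other exact distributions at finite absorption concern the value of $S$ at one frequency \cite{BB,FS04,SSF}. For the complex time delay, which involves $S'/S$, the mean and the tails have been studied \cite{CAF}. The field is reviewed in \cite{FS26}. We know of no exact joint density at finite absorption that involves $S''$ or a higher derivative. For general $\beta$, Valk\'o and Vir\'ag \cite{VV17,VVzeta} constructed the limiting random analytic functions from a hyperbolic Brownian motion. In that description each Taylor coefficient is a functional of the whole path.

Here we ask whether $O_{nn}$ is the first member of a sequence of parameters that describes the entire line shape, and what the law of that sequence is. Such a sequence exists, and it is a classical spin chain in thermal equilibrium. Frequency is its time and the Dyson index is its inverse temperature.

We use the model of \cite{FO}, with effective Hamiltonian ${\cal H}_{eff}=\mathbf H_N-i\gamma\,\mathbf e\,\mathbf e^T$, where $\gamma>0$ and $\mathbf e^T=(1,0,\dots,0)$. The matrix $\mathbf H_N$ is from the GOE ($\beta=1$), the GUE ($\beta=2$) or the tridiagonal Gaussian $\beta$-ensemble \cite{DE}, with limiting density $\rho=\frac1{2\pi}\sqrt{4-X^2}$. The amplitude is $S_N(E)=\det(E-{\cal H}_{eff}^\dagger)/\det(E-{\cal H}_{eff})$. For fixed $|X|<2$ the functions $S_N(X+z/\pi\rho N)$ converge in law, locally uniformly in $\im z>0$, to a random analytic function $S(z)$ with values in the unit disc $\mathbb D$ \cite{SM}. All our probabilistic statements concern this limit. In these units the mean level spacing is $\pi$, and the reflection coefficient at frequency $\omega$ and absorption $y>0$ is $R(\omega)=|S(\omega+iy)|^2$. The coupling enters only through the mean amplitude $c$:
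\begin{equation}\label{c}
c=\frac{1-\gamma(\pi\rho+iX/2)}{1+\gamma(\pi\rho+iX/2)},\qquad
g:=\frac{1+|c|^2}{1-|c|^2}=\frac{\gamma+\gamma^{-1}}{2\pi\rho}.
\end{equation}
Perfect coupling means $g=1$, or $c=0$.

We regard $\mathbb D$ as the hyperbolic plane and write
\[
\phi_p(p')=\frac{p'-p}{1-\bar pp'},\qquad
D(p,p')=\frac{|1-\bar pp'|^2}{(1-|p|^2)(1-|p'|^2)},\qquad
d\mu(p)=\frac{d^2p}{(1-|p|^2)^2}.
\]
The function $2D-1$ is the hyperbolic cosine of the distance. Equivalently, it is the Minkowski product $\mathbf s\cdot\mathbf s'$ of the corresponding ``spins'' on the unit hyperboloid.

Fix $\zeta=\omega+iy$. Starting from $F_0=S$, define
\begin{equation}\label{schur}
p_j=F_{j-1}(\zeta),\qquad
\phi_{p_j}\big(F_{j-1}(z)\big)=\frac{z-\zeta}{z-\bar\zeta}\;\phi_{p_j}\big(F_j(z)\big),\qquad j=1,2,\dots
\end{equation}
This is Schur's algorithm \cite{Schur} in a M\"obius covariant form. Each step retunes the antenna so that the cavity absorbs perfectly at $\zeta$, removes the resonance responsible, and tunes the antenna back. The points $p_1,\dots,p_k\in\mathbb D$ and the values $S(\zeta),\dots,S^{(k-1)}(\zeta)$ determine each other. For example,
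\begin{equation}\label{deriv}
S(\zeta)=p_1,\qquad S'(\zeta)=\frac{1-|p_1|^2}{2iy}\,\phi_{p_1}(p_2).
\end{equation}
The whole sequence therefore determines the spectrum at all frequencies. A CPA point is one where $p_1=0$. There the product formula for self-overlaps \cite{FM,FO} reads $O_{nn}=|2yS'(\zeta)|^{-2}=|p_2|^{-2}$, and we take this as the definition of $O_{nn}$ in the limit.

Put $D_j=D(p_j,p_{j+1})$ and $x_j=2D(c,p_j)-1$. To a chain of $m$ spins we assign an energy, a magnetization along $c$, and a Boltzmann weight:
\begin{equation}\label{gibbs}
{\cal E}_m=-\frac12\sum_{j=1}^{m-1}j\ln D_j,\qquad
{\cal M}_m=\sum_{j=1}^m x_j,\qquad
W_m=e^{-\beta({\cal E}_m+y{\cal M}_m)}=\prod_{j=1}^{m}e^{-\beta yx_j}\prod_{j=1}^{m-1}D_j^{\,j\beta/2}.
\end{equation}
Our main results hold for all $\beta>0$, $\gamma>0$, $|X|<2$, $y>0$ and real $\omega$.

\begin{theorem}[Gibbs state]\label{t1}
For each $k$, the points $p_1,\dots,p_k$ have a joint density ${\cal P}_k=W_k\,h_k(x_k)$ with respect to $\prod_j d\mu(p_j)$, where $h_k$ is positive and continuous. In particular $(p_j)$ is a Markov chain. For every $m\ge k$, this law is within total variation distance
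\begin{equation}\label{tv}
\big(1-e^{-2\beta y}\big)^{m-k}
\end{equation}
of the law of the first $k$ spins under the probability measure proportional to $W_m\prod_{j\le m} d\mu(p_j)$.
\end{theorem}

\begin{theorem}[Motion in frequency]\label{t2}
At fixed $y$ and for all $j\ge1$,
\begin{equation}\label{eom}
y\,\frac{dp_j}{d\omega}=\frac{1-|p_j|^2}{2i}\Big[j\,\phi_{p_j}(p_{j+1})+(j-1)\,\phi_{p_j}(p_{j-1})\Big]
=-i\,(1-|p_j|^2)^2\,\frac{\partial{\cal E}_m}{\partial\bar p_j}\qquad(m>j).
\end{equation}
\end{theorem}

\begin{theorem}[Closed form]\label{t3}
Suppose that $s=k\beta/2$ is an integer, and put $\kappa=2/\beta$. Then
\begin{equation}\label{main}
{\cal P}_k=\Big(\frac{\beta}{2\pi}\Big)^{k}(4y)^{k(s+1)}\,{\cal N}_s\;W_k\;Q_s(x_k),\qquad
{\cal N}_s=\prod_{i=1}^s\frac{\Gamma(1+\kappa i)}{\Gamma(1+\kappa(s+i))},
\end{equation}
where $Q_s$ is the polynomial of degree $s$ given by
\begin{equation}\label{Q}
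Q_s(x)=\frac{\int_{[-1,1]^s}\prod_i(x+\lambda_i)e^{2y\lambda_i}\;w(\lambda)\,d\lambda}
{\int_{[-1,1]^s}\prod_i(1+\lambda_i)\;w(\lambda)\,d\lambda},\qquad
w(\lambda)=\prod_i(1-\lambda_i^2)^{\kappa-1}\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}.
\end{equation}
\end{theorem}

We add four remarks. First, $D_j=(1+\mathbf s_j\cdot\mathbf s_{j+1})/2$, so ${\cal E}_m$ is a hyperbolic version of the Ishimori, or lattice Heisenberg, Hamiltonian \cite{Ishimori,FT}, with coupling proportional to $j$ on the $j$-th bond. The finite chain conserves ${\cal M}_m$, and the absorption is the conjugate chemical potential. Theorems \ref{t1} and \ref{t2} thus say that $\omega\mapsto S(\omega+iy)$ is the trajectory of the end spin of the infinite chain in equilibrium.

Second, Heisenberg chains with position-dependent couplings are an old subject \cite{Bala}, and Theorem \ref{t2} is a deterministic computation of Lax type. A different link between a related lattice and random matrices, through the Lax spectrum of the Ablowitz--Ladik chain, appears in \cite{Spohn,GM}. What is new here is that the law of the scattering amplitude is the Gibbs state of the Hamiltonian that generates its frequency dependence. By (\ref{tv}), this law can be defined without reference to matrices.

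Third, Theorem \ref{t3} applies to every $k$ for $\beta=2,4$, and to every even $k$ for $\beta=1$. Odd $k$ then follows by integrating out one spin, and any rational $\beta$ is covered in the same way. For $\beta=2$, Heine's formula shows that $Q_s$ is an orthogonal polynomial for the weight $e^{-2y\lambda}$ on $[-1,1]$, and $k=1$ gives the distribution of \cite{BB}. With $t=2y$, the next polynomial for $\beta=2$ is $Q_2=\frac{9}{2t^4}(Ax^2+Bx+C)$, where
\begin{equation}\label{ABC}
A=\sinh^2t-t^2,\quad B=\sinh2t+2t-\frac{4\sinh^2t}{t},\quad
C=\sinh^2t+t^2+2-\frac{2\sinh2t}{t}+\frac{2\sinh^2t}{t^2}.
\end{equation}

Fourth, the two main formulas of \cite{FO} come from the case $k=2$, $p_1=0$, and we recover them with their constants \cite{SM}. Their differential operators produce the polynomials $Q_\beta$. Their Bessel function is the average of $e^{-\beta yx_2}$ over the phase of $p_2$.

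We now return to the dips. Pinning the first spin at the origin gives their shape to all orders.

\begin{corollary}\label{c1}
Let $\beta$ be a positive integer and $k\ge2$. The mean number, per level spacing, of zeros of $S$ with imaginary part in $dy$ and shape parameters $p_2,\dots,p_k$ is
\begin{equation}\label{palm}
\frac{\pi|p_2|^2}{4y^2}\;{\cal P}_k(0,p_2,\dots,p_k)\;dy\prod_{j=2}^kd\mu(p_j).
\end{equation}
\end{corollary}

By the statistics of CPA dips at absorption $y$ we mean (\ref{palm}) normalized at fixed $y$. The first correction to (\ref{profile}) is an asymmetry, which is carried by the third spin:
\begin{equation}\label{asym}
R=\frac{1}{O_{nn}}\frac{\delta^2}{\delta^2+4y^2}\left[1+\eta\,\frac{O_{nn}-1}{\sqrt{O_{nn}}}\,\frac{\delta}{y}+{\cal O}(\delta^2)\right],\qquad
\eta=\frac{\im\big(\bar p_2\,\phi_{p_2}(p_3)\big)}{|p_2|}\in(-1,1).
\end{equation}
Thus the non-orthogonality of a mode bounds the asymmetry of its dip.

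\begin{corollary}\label{c2}
Assume perfect coupling and write $t=2y$.

(a) Let $\beta$ be a positive integer. As $y\to0$, the variables $(O_{nn}-1)/y$ and $2\eta/(O_{nn}-1)$ converge jointly in law to independent limits. The second limit has density proportional to $(1+\xi^2)^{-\beta-1}$ on the real line.

(b) For $\beta=2$ and any $y>0$, the conditional law of $\eta$ given $O_{nn}$ is symmetric, with variance
\begin{equation}\label{var}
\langle\eta^2\,|\,O_{nn}\rangle=\frac{A-C}{4\,(Aa^2+Ba+C)},\qquad a=\frac{O_{nn}+1}{O_{nn}-1}.
\end{equation}

(c) For $\beta=2$, $y>0$ and $0<r<1$, the mean number of times per level spacing that $R(\omega)$ falls through the threshold $r$ is
\begin{equation}\label{nu}
\nu(r)=\frac{2\sqrt r}{1-r}\,e^{-t\frac{1+r}{1-r}}\left[2\sinh^2t\;K_1(t)+\Big(\sinh2t-t-\frac{\sinh^2t}{t}\Big)K_0(t)\right],
\end{equation}
where $K_0$ and $K_1$ are modified Bessel functions.
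\end{corollary}

Part (a) supports the use of (\ref{profile}) at weak absorption. The factor $O_{nn}$ differs from $1$ by an amount of order $y$, whereas the asymmetry term across the dip, $\delta\sim y$, is of order $y^2$. For $y\sim1$ both effects are of order one. Part (c) can be compared with a measured spectrum by counting, without extracting any resonances.

The proofs develop the idea of removing a resonance, used in \cite{FK,FM,FO}. We work with the circular model of Killip and Nenciu \cite{KN}, which has the same scaling limit. Its law is a power of a resultant (compare the density of zeros in \cite{KK}), multiplied by a weight that depends on the amplitude only through one distant point. The resultant is M\"obius invariant, so the removal can be repeated at every step of (\ref{schur}). This produces the bond factors $D_j^{j\beta/2}$, and the distant weight produces the factors $e^{-\beta yx_j}$. Complete proofs are given in \cite{SM}.

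To summarize, the non-orthogonality factor is the first link of a Markov chain that describes the whole single-channel reflection spectrum of a uniformly lossy chaotic cavity. The chain is a thermal state of a classical spin system, and for the three Dyson classes all its marginals are explicit. We have not treated localized losses or several channels. In the latter case it is natural to look for a chain of matrix-valued spins.

\section{SUPPLEMENTARY MATERIALS}

\subsection{The scaling limit and its circular approximation}

We use three published facts.

(i) The spectral measure of $\mathbf H_N$ at $\mathbf e$ has Dirichlet$(\beta/2,\dots,\beta/2)$ weights, independent of the eigenvalues \cite{DE}.

(ii) Let $\alpha_0,\dots,\alpha_n$ be independent. Let $\alpha_n$ be uniform on the unit circle, and for $j<n$ let $\alpha_j$ have density
\begin{equation}\label{KNlaw}
\frac{\beta(n-j)}{2\pi}\,(1-|\alpha_j|^2)^{\beta(n-j)/2-1}\quad\text{on }\mathbb D .
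\end{equation}
Define $f_n=\alpha_n$, $f_j(\xi)=\phi_{\alpha_j}^{-1}(\xi f_{j+1}(\xi))$ and $f=f_0$. Then
$\frac{1+\xi f}{1-\xi f}=\sum_jq_j\frac{e^{i\theta_j}+\xi}{e^{i\theta_j}-\xi}$,
where the $n+1$ angles form a circular $\beta$-ensemble and the $q_j$ are Dirichlet$(\beta/2,\dots,\beta/2)$ weights independent of the angles \cite{KN}.

(iii) The rescaled points $\ell_j=\pi\rho N(\lambda_j-X)$ of the Gaussian ensemble, and $\ell_j=(n+1)\theta_j/2$ of the circular one, converge to the same Sine$_\beta$ process of density $1/\pi$ \cite{KS,VV09,Nakano}. The number of points in an interval of length $L$ differs from its semicircle, respectively uniform, value by ${\cal O}(\sqrt{\ln(2+L)})$ in $L^2$. This holds uniformly in the size and in the limit (\cite{NV}, Theorems 1 and 7).

Convergence of the amplitudes follows by a standard argument (cf.\ \cite{AW,NVbead}), which we recall. Write the Dirichlet weights as $w_j/\sum_i w_i$, where the $w_j$ are independent Gamma variables of shape $\beta/2$ and mean $1$. The part $|\ell_j|\le L$ of $\sum_j w_j/(\ell_j-z)$ converges by (iii). In the remaining part, replacing $w_j$ by $1$ costs ${\cal O}(L^{-1/2})$ in $L^2$. Replacing the sum by an integral against the semicircle then costs ${\cal O}(L^{-1}\sqrt{\ln L})$, by (iii) and integration by parts. As $N\to\infty$ and then $L\to\infty$, this integral tends to the principal value $-X/(2\pi\rho)$. Hence, jointly at finitely many points $z$,
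\[
\mathbf e^T\Big(\mathbf H_N-X-\frac{z}{\pi\rho N}\Big)^{-1}\mathbf e\;\Rightarrow\;-\frac X2+\pi\rho\,{\cal G}(z),\qquad
{\cal G}(z)=\lim_{L\to\infty}\sum_{|\ell_j|\le L}\frac{w_j}{\ell_j-z}.
\]
The same estimates give $\sum_jq_j\cot\frac{\ell_j-z}{n+1}\Rightarrow{\cal G}(z)$ in the circular case, that is,
\begin{equation}\label{circ}
f\big(e^{2iz/(n+1)}\big)\;\Rightarrow\;S_0(z):=\frac{{\cal G}(z)-i}{{\cal G}(z)+i}.
\end{equation}
We have $S_N=(1+i\gamma G)/(1-i\gamma G)$ with $G=\mathbf e^T(\mathbf H_N-E)^{-1}\mathbf e$. Therefore $S=\psi\circ S_0$, where $\psi$ is a fixed automorphism of $\mathbb D$ with $\psi(0)=c$. By Montel's theorem both amplitudes converge in law locally uniformly.

Since ${\cal G}$ has infinitely many poles, $S_0$ is not rational. By Schwarz's lemma the algorithm (\ref{schur}) never stops, and all $p_j$ lie in $\mathbb D$. They depend continuously on the Taylor coefficients at $\zeta$, so they converge in law together with the functions.

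Finally, $\phi_{\psi(p)}\circ\psi$ is a unimodular multiple of $\phi_p$. Replacing $F_0$ by $\psi\circ F_0$ thus replaces each $p_j$ by $\psi(p_j)$. As $D$ and $\mu$ are invariant, it suffices to prove Theorems \ref{t1} and \ref{t3} for $S_0$. In those proofs $c=0$ and $x=(1+|p|^2)/(1-|p|^2)$, and $d\mu=\frac14dx\,d\varphi$ with $\varphi=\arg p$.

\subsection{Removing resonances at finite size}

Let $\mathsf P_n$ be the set of polynomials $P=a\prod_{i=1}^n(z-z_i)$ with $a\ne0$ and all $\im z_i>0$. Put $P^*(z)=\overline{P(\bar z)}$, $v=(P,P^*)^T$ and $F=P/P^*$. With $dP$ the Lebesgue measure on the coefficients, define
\[
\mathfrak m_n(dP)={\cal R}(P)^{\beta/2-1}dP,\qquad {\cal R}(P)=|\mathrm{Res}(P,P^*)|=|a|^{2n}\prod_{i,j}|z_i-\bar z_j| .
\]
The linear action of $SU(1,1)$ on $v$ preserves $\mathsf P_n$, $dP$ and the resultant, and hence $\mathfrak m_n$. Let
\[
U_p=\frac1{\sqrt{1-|p|^2}}\begin{pmatrix}1&p\\ \bar p&1\end{pmatrix},\qquad
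\Lambda_\zeta=\begin{pmatrix}z-\zeta&0\\0&z-\bar\zeta\end{pmatrix},\qquad
J_p=U_p\sigma_3U_p^{-1}=\frac1{1-|p|^2}\begin{pmatrix}1+|p|^2&-2p\\2\bar p&-1-|p|^2\end{pmatrix}.
\]
The matrix $U_p$ represents $\phi_p^{-1}$. The relation $v=U_p\Lambda_\zeta\tilde v$, in which $p=F(\zeta)$, is a bijection between $P\in\mathsf P_n$ and $(p,\tilde P)\in\mathbb D\times\mathsf P_{n-1}$. We claim that
\begin{equation}\label{step}
\mathfrak m_n(dP)=(2y)^{1+\beta/2}\,|\tilde P^*(\zeta)|^{\beta}\;d\mu(p)\;\mathfrak m_{n-1}(d\tilde P).
\end{equation}
By invariance, ${\cal R}(P)={\cal R}((z-\zeta)\tilde P)=2y\,|\tilde P^*(\zeta)|^2\,{\cal R}(\tilde P)$. The first component of $U_p^{-1}dv$ is
\[
(z-\zeta)\,(d\tilde P+i\vartheta\tilde P)+\frac{dp}{1-|p|^2}\,(z-\bar\zeta)\tilde P^*,
\]
where $\vartheta$ is a real one-form in $dp$ and $d\bar p$. In the basis $(z-\zeta)^j$ this map is block triangular, with Jacobian $4y^2|\tilde P^*(\zeta)|^2/(1-|p|^2)^2$. These two facts prove (\ref{step}).

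\emph{Iteration at a distant point.} Apply (\ref{step}) $n$ times at the point $iL$, writing $v_j=U_{\alpha_j}\Lambda_{iL}v_{j+1}$ with $v_0=v$. Put $q=P^*(iL)$, $\varrho_j^2=1-|\alpha_j|^2$ and $\alpha_n=P_n/P_n^*$. Then $P^*_{j+1}(iL)=(2iL)^{-j-1}\varrho_0\cdots\varrho_j\,q$. Changing the last variable from the constant $P_n^*$ to $q$ gives
\begin{equation}\label{far}
\mathfrak m_n=Z_n\,|q|^{\beta n}d^2q\times\big[\text{the law (\ref{KNlaw}) of }\alpha_0,\dots,\alpha_{n-1}\big],\qquad
Z_n=\frac{(2\pi/\beta)^n}{n!}\,(2L)^{-n-\beta n^2/2},
\end{equation}
and $\alpha_n=(-1)^n\bar q/q$. So under the probability measure proportional to $e^{-|P^*(iL)|^2}\mathfrak m_n$ we have $F(z)=f\big(-\frac{L+iz}{L-iz}\big)$, with $f$ as in (ii). The minus sign only changes $\alpha_j$ to $(-1)^j\alpha_j$, which preserves the law. Thus $F\Rightarrow S_0$ by (\ref{circ}) whenever $L/n\to1$.

\emph{Iteration at $\zeta$.} Take this probability measure in degree $n+k$, with $L=n$. The algorithm (\ref{schur}) reads
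\begin{equation}\label{M}
v_{j-1}=M_jv_j,\qquad M_j=U_{p_j}\Lambda_\zeta U_{p_j}^{-1}=z-\omega-iyJ_{p_j}.
\end{equation}
Let $e_j$ be the second component of $U_{p_j}^{-1}v_j(\zeta)$. Since $|(U_p^{-1}U_{p'})_{22}|^2=D(p,p')$, we have $|e_j|^2=4y^2D_j|e_{j+1}|^2$. Put $s=k\beta/2$, which need not be an integer here. Using (\ref{step}) and invariance $k$ times, we get
\begin{equation}\label{near}
\mathfrak m_{n+k}(dP_0)=(2y)^{k(s+1)}\,|e_k|^{2s}\prod_{j<k}D_j^{\,j\beta/2}\;\prod_{j\le k}d\mu(p_j)\;\mathfrak m_n(dP_k).
\end{equation}
Now describe the remainder $P_k$ by the coordinates $q,\alpha_j$ of (\ref{far}). Then $v_k(\zeta)=2^{-n}q\,u$, where
\begin{equation}\label{u}
u=\binom{u_1}{u_2}=\prod_{j=0}^{n-1}\left[\begin{pmatrix}1&\alpha_j\\ \bar\alpha_j&1\end{pmatrix}
\begin{pmatrix}-1-i\zeta/n&0\\0&1-i\zeta/n\end{pmatrix}\right]\binom{\alpha_n}{1},\qquad |u_1|\le|u_2|,
\end{equation}
with the factor $j=0$ on the left. Also $v_k(in)=q\,(\alpha_0,1)^T$, so (\ref{M}) gives $P_0^*(in)=(in)^kq\,\Theta$ with
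\[
\Theta=1+\frac1n\sum_{j\le k}(i\omega+yx_j)+{\cal O}\Big(\frac{|\alpha_0|}n+\frac1{n^2}\Big).
\]
Error terms here and below are uniform for $p_1,\dots,p_k$ in compact sets.

Multiply (\ref{near}) by $e^{-|P_0^*(in)|^2}$, integrate over $|q|$, and divide by the total mass, which is given by (\ref{far}) in degree $n+k$. The two radial integrals differ by the factor $(n^k|\Theta|)^{-\beta(n+k)-2}$. The exact density of $p_1,\dots,p_k$ is therefore
\[
\frac{Z_n}{Z_{n+k}}\,\frac{(2y)^{k(s+1)}}{2^{2sn}\,n^{k(\beta(n+k)+2)}}\;\prod_{j<k}D_j^{\,j\beta/2}\;
\Big\langle|\Theta|^{-\beta(n+k)-2}\,Y(p_k)^{s}\Big\rangle,\qquad Y(p)=\frac{|u_2-\bar pu_1|^2}{1-|p|^2}.
\]
The prefactor is $(\beta/2\pi)^k(4y)^{k(s+1)}n^{-ks}(1+{\cal O}(1/n))$. The power of $|\Theta|$ is $e^{-\beta y\sum x_j}(1+{\cal O}(|\alpha_0|+1/n))$.

To bound the last error, let $u'$ be the vector (\ref{u}) with its leftmost matrix deleted. It is independent of $\alpha_0$, and $(1-|\alpha_0|)|u_2'|\le|u_2|\le2|u_2'|$. On compact sets $Y$ is comparable to $|u_2|^2$. Since $\langle|\alpha_0|\rangle={\cal O}(n^{-1/2})$, it follows that $\langle|\alpha_0|Y^s\rangle={\cal O}(n^{-1/2})\langle Y^s\rangle$. The density is thus
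\begin{equation}\label{finite}
\big(1+{\cal O}(n^{-1/2})\big)\,W_k\,h^{(n)}(p_k),\qquad
h^{(n)}(p)=\Big(\frac\beta{2\pi}\Big)^k(4y)^{k(s+1)}\,n^{-ks}\,\langle Y(p)^s\rangle .
\end{equation}

\subsection{The Gibbs state: proof of Theorem \ref{t1}}

Multiplying all $\alpha_j$ by a common phase multiplies $u_1$ by that phase and leaves $u_2$ unchanged. Hence $h^{(n)}$ is radial. Since $|u_1|\le|u_2|$, the functions $\ln h^{(n)}$ are uniformly Lipschitz on compact sets. They are also bounded above there, because (\ref{finite}) is a probability density. A subsequence of $h^{(n)}$ therefore converges locally uniformly to a radial function $h_k$, which is either positive or identically zero. But $(p_1,\dots,p_k)$ converges in law to a limit in $\mathbb D^k$. Testing against compactly supported functions shows that this limit has density $W_kh_k$, and so $h_k>0$. The ratio ${\cal P}_{k+1}/{\cal P}_k$ depends only on $p_k$ and $p_{k+1}$, which is the Markov property.

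To prove (\ref{tv}), let ${\cal K}_s(x,x')$ be the average of $D(p,p')^s$ over the relative angle $\theta$. We have $D=\frac14(x+1)(x'+1)|1-\varrho e^{i\theta}|^2$ with $\varrho=|pp'|$. The angular mean of $|1-\varrho e^{i\theta}|^{2s}$ increases with $\varrho\in(0,1)$, by subharmonicity. After division by $\varrho^s$ it decreases, because $|1-\varrho e^{i\theta}|^2/\varrho=\varrho+\varrho^{-1}-2\cos\theta$. Compare $\varrho=|pp'|$ with $\varrho=|p'|$, and use $|p|\ge|p|^2=(x-1)/(x+1)$. This gives a positive function $b_s$ such that
\begin{equation}\label{sandwich}
b_s(x')\,(x-1)^s\le{\cal K}_s(x,x')\le b_s(x')\,(x+1)^s .
\end{equation}

Consider any probability density of the form $W_mh(x_m)$. Both laws in Theorem \ref{t1} come from such a density, one with $h=h_m$ and one with $h$ constant. Integrate out the angles. Then $x_m,x_{m-1},\dots,x_1$ is a Markov chain, and the density of $x_j=x$ given $x_{j+1}$ is proportional to
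\[
e^{-\beta yx}\,\Phi_j(x)\,{\cal K}_{j\beta/2}(x,x_{j+1}),\qquad
\Phi_1=1,\quad \Phi_{j+1}(x)=\int_1^\infty{\cal K}_{j\beta/2}(x,x')\,e^{-\beta yx'}\Phi_j(x')\,dx'.
\]
This transition density does not depend on $h$. By (\ref{sandwich}), the product $\Phi_j{\cal K}_{j\beta/2}$ lies between $b(x-1)^\sigma$ and $b(x+1)^\sigma$, where $\sigma=(2j-1)\beta/2$ and $b>0$ does not depend on $x$. For every value of $x_{j+1}$, the transition density is therefore at least
\[
(x-1)^\sigma e^{-\beta yx}\Big/\int_{-1}^\infty(x'+1)^\sigma e^{-\beta yx'}dx' .
\]
This function has mass $e^{-2\beta y}$ on $[1,\infty)$. Two such chains can thus be coupled so that they merge with probability at least $e^{-2\beta y}$ at each of the $m-k$ steps from $x_m$ to $x_k$. The conditional law of $(p_1,\dots,p_k)$ given $x_k$ does not depend on $h$ either, and (\ref{tv}) follows. Letting $m\to\infty$ also shows that ${\cal P}_k$ does not depend on $\omega$. \hfill$\square$

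\subsection{The equations of motion: proof of Theorem \ref{t2}}

Put $v_0=(S,1)^T$ and $v_j=M_j^{-1}v_{j-1}$, with $M_j$ as in (\ref{M}). Each $v_j$ is analytic in $\im z>0$ and smooth in $\omega$, and $v_j(\zeta)$ is a nonzero multiple of $(p_{j+1},1)^T$. Write $J_j=J_{p_j}$ and $E_j^\pm=(1\pm J_j)/2$. These are rank-one projectors, and
\[
M_j=(z-\zeta)E_j^++(z-\bar\zeta)E_j^-,\qquad E_{j+1}^+v_j(\zeta)=0,\qquad \tr E_j^+E_{j+1}^+=D_j .
\]
Let a dot denote $\partial_\omega$ at fixed $z$. We show by induction that
\[
\dot v_j=T_jv_{j+1},\qquad T_0=0,\qquad
T_j=\frac j{D_j}\big(E_j^+E_{j+1}^++E_j^-E_{j+1}^-\big)=j+\frac{j\,[J_j,J_{j+1}]}{4D_j}.
\]
The case $j=0$ is clear. Assume the statement for $j-1$ and differentiate $v_{j-1}=M_jv_j$. This gives $M_j\dot v_j=Tv_j$, where $T=T_{j-1}+1+iy\dot J_j$ does not depend on $z$.

Setting $z=\zeta$ gives $E_j^+Tv_j(\zeta)=0$, so $E_j^+T$ is a multiple of $E_j^+E_{j+1}^+$. Its trace is $j$, because $\tr E_j^+T_{j-1}=j-1$ and $\tr\dot J_j=\tr J_j\dot J_j=0$. Hence $E_j^+T=E_j^+T_j$. The involution $V\mapsto\sigma_1\bar V\sigma_1$ sends each $J$ to $-J$ and fixes $T$ and $T_j$, so also $E_j^-T=E_j^-T_j$. Thus $T=T_j$. Since $M_jT_j=T_jM_{j+1}$, we obtain $\dot v_j=T_jv_{j+1}$, which completes the induction.

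The identity $T=T_j$ reads
\[
iy\dot J_j=\frac{j\,[J_j,J_{j+1}]}{4D_j}+\frac{(j-1)\,[J_j,J_{j-1}]}{4D_{j-1}} .
\]
When $p_j=0$, its upper right entry gives $2iy\dot p_j=jp_{j+1}+(j-1)p_{j-1}$. M\"obius covariance then yields the first equality in (\ref{eom}). The second follows from $\partial_{\bar p}\ln D(p,p')=-\phi_p(p')/(1-|p|^2)$. \hfill$\square$

\subsection{The polynomial $Q_s$: proof of Theorem \ref{t3}}

Let $s$ be an integer. We must find the limit of $h^{(n)}$ in (\ref{finite}). Averaging over the phase of $u_1$ gives
\begin{equation}\label{Y}
\langle Y^s\rangle=\sum_{r=0}^s\binom sr^2\Big(\frac{x-1}2\Big)^r\Big(\frac{x+1}2\Big)^{s-r}\langle\pi_r(u)\rangle,\qquad
\pi_r(u)=|u_1|^{2r}|u_2|^{2(s-r)} .
\end{equation}

\emph{A recursion for the moments.} Build (\ref{u}) from right to left. Step $l=1,\dots,n$ uses $\alpha=\alpha_{n-l}$, for which $\langle|\alpha|^{2d}\rangle=d!/(1+\beta l/2)_d$, with $(\cdot)_d$ the rising factorial. The diagonal matrix multiplies $\pi_r$ by $1+2y(s-2r)/n+{\cal O}(n^{-2})$. The other matrix turns $\pi_r$ into $|(u_1+\alpha u_2)^r(\bar u_2+\alpha\bar u_1)^{s-r}|^2$. The average of this over $\arg\alpha$ is
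\[
\sum_{d=0}^s|\alpha|^{2d}\Big(\sum_{i+j=d}\binom ri\binom{s-r}j|u_1|^{r-i+j}|u_2|^{s-r+i-j}\Big)^2 .
\]
The $d$-th square is a combination of $\pi_0,\dots,\pi_s$ whose coefficients are nonnegative and sum to $\binom sd^2$. For $d=1$ it equals $r^2\pi_{r-1}+2r(s-r)\pi_r+(s-r)^2\pi_{r+1}$. The average over $\alpha$ therefore acts on the moments as $N_l\Pi_l$, where $\Pi_l$ is a stochastic matrix and, by the Chu--Vandermonde identity,
\[
N_l=\sum_d\binom sd^2\frac{d!}{(1+\beta l/2)_d}=\prod_{i=1}^s\frac{l+\kappa(s+i)}{l+\kappa i},\qquad
\prod_{l=1}^nN_l\sim{\cal N}_s\,n^{\kappa s^2}={\cal N}_s\,n^{ks}.
\]
Moreover $\Pi_l=1+\kappa\Omega/l+{\cal O}(l^{-2})$, where $(\Omega\tau)_r=r^2(\tau_{r-1}-\tau_r)+(s-r)^2(\tau_{r+1}-\tau_r)$. Let $\tau^{(l)}$ be the vector of moments after $l$ steps, divided by $N_1\cdots N_l$. Then
\begin{equation}\label{rec}
\tau^{(l)}=\Pi_l\Big(1+\frac ynV+{\cal O}(n^{-2})\Big)\tau^{(l-1)},\qquad \tau^{(0)}=\mathbf 1,\qquad V=\diag\big(2(s-2r)\big).
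\end{equation}

Suppose that $\tau(y)$ is a smooth solution on $[0,\infty)$ of
\begin{equation}\label{ode}
y\tau'=yV\tau+\kappa\,\Omega\tau,\qquad\tau(0)=\mathbf 1 .
\end{equation}
We have $\Pi_l\mathbf 1=\mathbf 1$, $\Omega\mathbf 1=0$ and $\tau(yl/n)=\mathbf 1+{\cal O}(l/n)$. It follows that the vectors $\tau(yl/n)$ satisfy (\ref{rec}) up to an error ${\cal O}(1/(nl))$ at step $l$. Each step has norm at most $1+{\cal O}(1/n)$ in the maximum norm. Hence $\tau^{(n)}=\tau(y)+{\cal O}(n^{-1}\ln n)$.

\emph{Solving (\ref{ode}).} We use Aomoto's integration by parts \cite{Aomoto}; systems of this kind are studied in \cite{FR}. Put $\xi_i=(1-\lambda_i)/2$, and define on $[0,1]^s$
\[
\chi_r=\prod_{i\le r}\xi_i\prod_{i>r}(1-\xi_i),\qquad
w_y=\prod_ie^{2y(1-2\xi_i)}[\xi_i(1-\xi_i)]^{\kappa-1}\prod_{i<j}|\xi_i-\xi_j|^{2\kappa},\qquad
I_r(y)=\int\chi_rw_y\,d\xi .
\]
Let $Z_i=1-\xi_i$ for $i\le r$ and $Z_i=-\xi_i$ for $i>r$. The function $Z_i\chi_rw_y$ is absolutely continuous in $\xi_i$ and vanishes at both ends, so $\sum_i\int\partial_i(Z_i\chi_rw_y)\,d\xi=0$. In this identity the Vandermonde factor contributes $2\kappa\big[-\binom s2+\sum_{i\le r<j}(\xi_i-\xi_j)^{-1}\big]\chi_rw_y$. For $i\le r<j$, symmetrization in $\xi_i$ and $\xi_j$ gives $\int\chi_rw_y/(\xi_i-\xi_j)\,d\xi=\frac12(I_{r-1}+2I_r+I_{r+1})$. Collecting terms,
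\[
y\big(I_r'-2(s-2r)I_r\big)=4y\int\sum_iZ_i\,\chi_rw_y\,d\xi
=\kappa\Big[rI_{r-1}+(s-r)I_{r+1}+r(s-r)(I_{r-1}+2I_r+I_{r+1})-s^2I_r\Big].
\]
For $\tau_r=I_r(y)/\big(\binom srI_0(0)\big)$ this is the differential equation (\ref{ode}). At $y=0$ it gives $\Omega\tau(0)=0$, which forces $\tau(0)=\mathbf 1$.

Finally, $x+\lambda_i=(x-1)\xi_i+(x+1)(1-\xi_i)$. So the sum (\ref{Y}) with $\tau_r(y)$ in place of $\langle\pi_r\rangle$ equals $Q_s(x)$. Therefore $n^{-ks}\langle Y^s\rangle\to{\cal N}_sQ_s(x)$, and (\ref{finite}) gives (\ref{main}). \hfill$\square$

For $\beta=s=2$, put $\mu_j=\partial_t^j(\sinh t/t)$. Then $Q_2=\frac92[(x\mu_0+\mu_1)(x\mu_2+\mu_3)-(x\mu_1+\mu_2)^2]$, which expands to (\ref{ABC}).

\subsection{Counting dips: proofs of Corollaries \ref{c1} and \ref{c2}}

\emph{Corollary \ref{c1}.} It is enough to treat even $k$, for which ${\cal P}_k$ is given by (\ref{main}) and is jointly continuous in $y$ and the spins. Let $\Psi(\zeta,p_2,\dots,p_k)\ge0$ be continuous, with compact support away from $p_2=0$. The area formula and (\ref{deriv}) give, for almost every $p\in\mathbb D$,
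\[
\Big\langle\sum_{\zeta:\,S(\zeta)=p}\Psi\Big\rangle=\int d^2\zeta\int\Psi\,\frac{|\phi_p(p_2)|^2}{4y^2}\,{\cal P}_k(p,p_2,\dots,p_k)\prod_{j\ge2}d\mu(p_j).
\]
The right side is continuous in $p$. We check that the left side is continuous at $p=0$. For small $p$, the derivative $|S'|$ is bounded below at every root that contributes, while $|S''|$ is bounded above by Cauchy's estimate. These roots are thus separated by a deterministic distance, and the sum is bounded. By Hurwitz's theorem it is continuous in $p$, so bounded convergence applies. The identity therefore holds at $p=0$.

Almost surely there is no multiple zero. Indeed, a multiple zero in a square of side $\varepsilon$ forces $p_1,p_2={\cal O}(\varepsilon)$ at its centre. This has probability ${\cal O}(\varepsilon^4)$, and ${\cal O}(\varepsilon^{-2})$ squares cover a compact set. Multiplying by the level spacing $\pi$ now gives (\ref{palm}). \hfill$\square$

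At a zero we have $S=\frac{z-\zeta}{z-\bar\zeta}F_1$, and (\ref{asym}) follows from (\ref{deriv}) applied to $F_1$. For the rest of this subsection $c=0$. With $\theta=\arg p'-\arg p$, we will use
\begin{equation}\label{angle}
\im\big(\bar p\,\phi_p(p')\big)=\frac{|p|\sqrt{x'^2-1}\,\sin\theta}{2D(p,p')},\qquad
2D(p,p')=1+xx'-\sqrt{(x^2-1)(x'^2-1)}\cos\theta .
\end{equation}
Note that $x_2=(O_{nn}+1)/(O_{nn}-1)=a$ at a zero.

\emph{Corollary \ref{c2}(a).} Take $k=4$ in (\ref{palm}) and put $x_j=X_j/y$. The coefficients of $Q_{2\beta}$ are continuous at $y=0$, and the leading one is positive. After multiplication by a power of $y$, the density is bounded for $y\le1$ by a fixed polynomial times $e^{-\beta\sum X_j}$. By (\ref{angle}) it converges to a product of functions of the single variables $X_2,X_3,X_4$ and of the two relative angles. The angle $\theta$ between $p_2$ and $p_3$ gets the factor $\sin^{2\beta}(\theta/2)$. Dominated convergence gives the joint limit law. In that limit $(O_{nn}-1)/y\to2/X_2$ and $2\eta/(O_{nn}-1)\to\cot(\theta/2)$, which has the stated density.

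\emph{Corollary \ref{c2}(b).} Given $p_2$, the law of $p_3$ is proportional to $D_2^2\,e^{-2yx_3}Q_3(x_3)\,dx_3\,d\theta$. It is even in $\theta$, so $\eta$ is symmetric. Let $m_j=\int_1^\infty x^je^{-2yx}Q_3(x)\,dx$. By (\ref{angle}),
\[
\langle\eta^2\,|\,O_{nn}\rangle=\frac{\frac12(m_2-m_0)}{\frac12(3m_2-m_0)\,a^2+2m_1a+\frac12(3m_0-m_2)} .
\]
Since $\int{\cal P}_3\,d\mu(p_3)={\cal P}_2$, the denominator is proportional to $Aa^2+Ba+C$. The numerator is a quarter of the difference between its leading and constant coefficients. This proves (\ref{var}).

\emph{Corollary \ref{c2}(c).} Rice's formula $\nu(r)=\frac\pi2\langle|R'|\,\delta(R-r)\rangle$ holds for almost every $r$ by the area formula. It extends to every $r\in(0,1)$ by the continuity argument above, with test functions supported away from $R'=0$. Tangencies have probability zero: one in an interval of length $\varepsilon$ forces $R-r={\cal O}(\varepsilon^2)$ at its centre, and $R$ has a locally bounded density.

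By (\ref{deriv}), (\ref{angle}) and (\ref{main}), on the set $|p_1|^2=r$ we have
\[
R'=\frac{(1-r)\sqrt r\,\sqrt{x_2^2-1}\,\sin\theta}{t\,D_1},\qquad
{\cal P}_2=\frac{4t^2}{\pi^2}\,D_1\,e^{-t(x_1+x_2)}\,(Ax_2^2+Bx_2+C).
\]
The factor $D_1$ cancels in the product. Using $d\mu(p_1)=dr\,d\varphi/(2(1-r)^2)$, we find
\[
\nu(r)=\frac{2t\sqrt r}{1-r}\,e^{-tx_1}\int_1^\infty\sqrt{x^2-1}\,e^{-tx}(Ax^2+Bx+C)\,dx
=\frac{2\sqrt r}{1-r}\,e^{-tx_1}\Big[(A+C)K_1(t)+\Big(B+\frac{3A}t\Big)K_2(t)\Big].
\]
Substituting (\ref{ABC}) and $K_2=K_0+2K_1/t$ gives (\ref{nu}). \hfill$\square$

\subsection{Comparison with the overlap densities of Fyodorov and Osman}

Let $\mathbb L_1$ and $\mathbb L_2$ be the differential operators of \cite{FO}. Evaluating (\ref{Q}) with $t=2y$ gives
\[
Q_1(x)=\tfrac32\,t^{-2}\,e^{yx}\,\mathbb L_1e^{-yx}\quad(\beta=1),\qquad
Q_2(x)=18\,t^{-4}\,e^{2yx}\,\mathbb L_2e^{-2yx}\quad(\beta=2).
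\]
At a zero, and for arbitrary coupling, we have $x_1=g$, $D_1=(a+1)/2$, $d\mu(p_2)=\frac14da\,d\varphi$ and $x_2=ga-\sqrt{(g^2-1)(a^2-1)}\cos\varphi$. Integrating (\ref{palm}) with $k=2$ over $\varphi$ gives the following density in $y$ and $O=O_{nn}$:
\[
c_\beta(O)\;e^{-\beta gy}\;\mathbb L_\beta\,e^{-\beta gya}\,I_0\Big(\beta y\sqrt{(g^2-1)(a^2-1)}\Big),\qquad
c_1=\frac1{2\sqrt{O(O-1)^5}},\quad c_2=\frac{16}{(O-1)^3}.
\]
Here $I_0$ is the modified Bessel function. These are the two densities of \cite{FO}, which were derived there from averages of ratios of characteristic polynomials.

\begin{thebibliography}{99}
\bibitem{Chong} Y. D. Chong, L. Ge, H. Cao and A. D. Stone. Coherent perfect absorbers: time-reversed lasers. {\it Phys. Rev. Lett.} {\bf 105}, 053901 (2010).
\bibitem{Pichler} K. Pichler et al. Random anti-lasing through coherent perfect absorption in a disordered medium. {\it Nature} {\bf 567}, 351 (2019).
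\bibitem{ChenKottos} L. Chen, T. Kottos and S. M. Anlage. Perfect absorption in complex scattering systems with or without hidden symmetries. {\it Nat. Commun.} {\bf 11}, 5826 (2020).
\bibitem{Doron} E. Doron, U. Smilansky and A. Frenkel. Experimental demonstration of chaotic scattering of microwaves. {\it Phys. Rev. Lett.} {\bf 65}, 3072 (1990).
\bibitem{FO} Y. V. Fyodorov and M. Osman. Eigenfunction non-orthogonality factors and the shape of CPA-like dips in a single-channel reflection from lossy chaotic cavities. arXiv:2105.03665.
\bibitem{BB} C. W. J. Beenakker and P. W. Brouwer. Distribution of the reflection eigenvalues of a weakly absorbing chaotic cavity. {\it Physica E} {\bf 9}, 463 (2001).
\bibitem{FS04} Y. V. Fyodorov and D. V. Savin. Statistics of impedance, local density of states, and reflection in quantum chaotic systems with absorption. {\it JETP Lett.} {\bf 80}, 725 (2004).
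\bibitem{SSF} D. V. Savin, H.-J. Sommers and Y. V. Fyodorov. Universal statistics of the local Green's function in wave chaotic systems with absorption. {\it JETP Lett.} {\bf 82}, 544 (2005).
\bibitem{CAF} L. Chen, S. M. Anlage and Y. V. Fyodorov. Statistics of complex Wigner time delays as a counter of S-matrix poles: theory and experiment. {\it Phys. Rev. Lett.} {\bf 127}, 204101 (2021).
\bibitem{FS26} Y. V. Fyodorov and D. V. Savin. Random matrix theory for chaotic wave scattering and transport. arXiv:2606.10957.
\bibitem{VV17} B. Valk\'o and B. Vir\'ag. The Sine$_\beta$ operator. {\it Invent. Math.} {\bf 209}, 275 (2017).
\bibitem{VVzeta} B. Valk\'o and B. Vir\'ag. The many faces of the stochastic zeta function. arXiv:2009.04670.
\bibitem{DE} I. Dumitriu and A. Edelman. Matrix models for beta ensembles. {\it J. Math. Phys.} {\bf 43}, 5830 (2002).
\bibitem{SM} Supplementary Materials, above.
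\bibitem{Schur} I. Schur. \"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind. {\it J. Reine Angew. Math.} {\bf 147}, 205 (1917).
\bibitem{FM} Y. V. Fyodorov and B. Mehlig. Statistics of resonances and nonorthogonal eigenfunctions in a model for single-channel chaotic scattering. {\it Phys. Rev. E} {\bf 66}, 045202(R) (2002).
\bibitem{Ishimori} Y. Ishimori. An integrable classical spin chain. {\it J. Phys. Soc. Jpn.} {\bf 51}, 3417 (1982).
\bibitem{FT} L. D. Faddeev and L. A. Takhtajan. {\it Hamiltonian Methods in the Theory of Solitons} (Springer, 1987).
\bibitem{Bala} R. Balakrishnan. On the inhomogeneous Heisenberg chain. {\it J. Phys. C} {\bf 15}, L1305 (1982).
\bibitem{Spohn} H. Spohn. Hydrodynamic equations for the Ablowitz--Ladik discretization of the nonlinear Schr\"odinger equation. {\it J. Math. Phys.} {\bf 63}, 033305 (2022).
\bibitem{GM} T. Grava and G. Mazzuca. Generalized Gibbs ensemble of the Ablowitz--Ladik lattice, circular $\beta$-ensemble and double confluent Heun equation. {\it Commun. Math. Phys.} {\bf 399}, 1689 (2023).
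\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko. Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering. {\it Phys. Rev. Lett.} {\bf 83}, 65 (1999).
\bibitem{KN} R. Killip and I. Nenciu. Matrix models for circular ensembles. {\it Int. Math. Res. Not.} {\bf 2004}, 2665 (2004).
\bibitem{KK} R. Killip and R. Kozhan. Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices. {\it Commun. Math. Phys.} {\bf 349}, 991 (2017).
\bibitem{KS} R. Killip and M. Stoiciu. Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. {\it Duke Math. J.} {\bf 146}, 361 (2009).
\bibitem{VV09} B. Valk\'o and B. Vir\'ag. Continuum limits of random matrices and the Brownian carousel. {\it Invent. Math.} {\bf 177}, 463 (2009).
\bibitem{Nakano} F. Nakano. Level statistics for one-dimensional Schr\"odinger operators and Gaussian beta ensemble. {\it J. Stat. Phys.} {\bf 156}, 66 (2014).
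\bibitem{NV} J. Najnudel and B. Vir\'ag. Uniform point variance bounds in classical beta ensembles. arXiv:1904.00858.
\bibitem{AW} M. Aizenman and S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. {\it Probab. Theory Relat. Fields} {\bf 163}, 61 (2015).
\bibitem{NVbead} J. Najnudel and B. Vir\'ag. The bead process for beta ensembles. arXiv:1904.00848.
\bibitem{Aomoto} K. Aomoto. Jacobi polynomials associated with Selberg integrals. {\it SIAM J. Math. Anal.} {\bf 18}, 545 (1987).
\bibitem{FR} P. J. Forrester and E. M. Rains. A Fuchsian matrix differential equation for Selberg correlation integrals. {\it Commun. Math. Phys.} {\bf 309}, 771 (2012).
\end{thebibliography}

\end{document}
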